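# A Short Convergence Proof for the Inexact Infeasible-Interior-Point Algorithm of Mizuno and Jarre

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno and Jarre designed an infeasible-interior-point algorithm that tolerates large relative errors in the feasibility equations of the Newton system. We give a short proof of their main theorem. For a constraint matrix of full row rank, and under their assumption on the errors, the iterates $(x^k,s^k)$ are bounded exactly when the primal-dual problem is feasible. In that case the path parameter decreases linearly and every accumulation point is optimal. The same holds with the multipliers $y^k$ included, provided that they are updated consistently, for instance by least squares. The central estimate is obtained by summing one inequality between four real numbers, with no factorization, projection or scaling. Under the additional hypotheses of Mizuno and Jarre, the same estimate gives their polynomial iteration bound.

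**Key Words:** Linear Programming, Infeasible-Interior-Point Method, Inexact Newton Direction, Global Linear Convergence

## 1 Introduction

The interior-point methods that grew out of Karmarkar's work [4] solve a linear system at every step, and in practice they solve it only approximately. For exact directions and infeasible starting points, global convergence is due to Kojima, Megiddo and Mizuno [5], and polynomial bounds are due to Zhang [12] and Mizuno [7]. Mizuno and Jarre [8] showed that global linear convergence survives even when the computed direction reduces the residual of the system by only a small fraction.

In this paper we give a simpler proof of their theorem, for the same algorithm and the same range of parameters. The difficulty lies in bounding the products $\Delta x_i\Delta s_i$. In [8] this is done by factoring the constraint matrix and solving the Newton system in closed form with a scaled projection. The resulting terms are estimated once for global convergence and again for the polynomial bound. We bound the products directly, one coordinate at a time, and the only terms that we cannot control add up to zero. This yields a single inequality for the progress of an iteration, valid for feasible and infeasible problems alike.

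Other inexact infeasible algorithms have been analyzed by Freund, Jarre and Mizuno [3], Korzak [6], and Baryamureeba and Steihaug [2]. The methods in [1, 9, 10] place the error in the complementarity equations instead. Apart from [8], the arguments closest to ours are the analysis of exact directions in Wright's book [11, Chapter 6] and the analysis of an inexact method for semidefinite programming by Zhou and Toh [13]. These works concern different algorithms, and we know of no other proof of the theorem of [8].

Section 2 describes the admissible errors, and Section 3 gives the algorithm and the theorem. Section 4 compares our proof with earlier ones and explains the role of $y^k$. The proof is in Section 5, and the polynomial bound is deduced in Section 6.

## 2 Inexact Directions

Let $A$ be an $m\times n$ matrix of rank $m$, and let $b\in R^m$ and $c\in R^n$. The primal-dual problem associated with $\min\{c^Tx: Ax=b,\ x\ge0\}$ is

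$$Ax=b,\qquad A^Ty+s=c,\qquad (x,s)\ge 0,\qquad Xs=0. \tag{1}$$

Here $X=\mathrm{diag}(x)$, and $S$ and $\Delta X$ are defined likewise. We write $z=(x,s)$, $e=(1,\dots,1)^T$, and $\|\cdot\|$ for the Euclidean norm. Problem (1) is *feasible* if its first three conditions can be met. By the duality theorem of linear programming, a feasible problem (1) has a solution. This fact, also used in [8], is the only outside result needed for Theorems 1 and 2.

Errors are measured in the semi-norm

$$\|(p,q)\|_A=\min\{\|(u,v)\| : Au=p,\ q-v\in \mathrm{range}\,A^T\},$$

which does not change when an element of $\mathrm{range}\,A^T$ is added to $q$. For the subspace $L=\ker A\times\mathrm{range}\,A^T$ we have

$$\|(Au,v)\|_A=\mathrm{dist}((u,v),L) \tag{2}$$

and

$$u^Tv=0\quad\text{for all }(u,v)\in L. \tag{3}$$

The Newton system at a point with $z>0$ has the form

$$A\Delta x=p,\qquad A^T\Delta y+\Delta s=q,\qquad S\Delta x+X\Delta s=r. \tag{4}$$

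**Assumption 1** ([8]) *There are constants $\sigma_1\in[0,1)$ and $\sigma_2\ge0$ such that for each system (4) a direction is available with*

$$\|(A\Delta x-p,\Delta s-q)\|_A\le\sigma_1\|(p,q)\|_A+\sigma_2\|r\|,\qquad S\Delta x+X\Delta s=r.$$

## 3 The Conceptual Algorithm

Take $\rho_0>0$ and a starting point $(x^0,y^0,s^0)$ with $x^0,s^0\ge\rho_0e$. Put

$$\mu^0=(x^0)^Ts^0/n,\qquad \bar b=Ax^0-b,\qquad \bar c=A^Ty^0+s^0-c.$$

The parameters $\gamma_0,\dots,\gamma_4$ are positive and satisfy $\gamma_0<1<\gamma_1$, $\gamma_3<1$, $\gamma_4<1$, and

$$\sigma_1\gamma_3+\sigma_2\gamma_2+\delta\le\gamma_3 \tag{5}$$

for some $\delta>0$. They are chosen so that $\mathrm{diag}(x^0)s^0$ belongs to the compact convex set

$$C=\{w\in R^n:\ \|w-\mu^0e\|\le\gamma_2\rho_0,\ \ \gamma_0\mu^0e\le w\le\gamma_1\mu^0e\}.$$

Define

$$\begin{aligned}
G(z,\theta)&=(Ax-b-\theta\bar b,\ s-c-\theta\bar c),\\
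\Phi(z,\theta)&=\sigma_1\|G(z,\theta)\|_A+\sigma_2\|Xs-\theta\mu^0e\|,\\
\mathcal N&=\{(z,\theta):\ z>0,\ \theta>0,\ \|G(z,\theta)\|_A\le\gamma_3\rho_0\theta,\ Xs\in\theta C\}.
\end{aligned}$$

The set $\mathcal N$ is the neighborhood used in [8]. We have dropped the term $A^Ty$, which has no effect on the semi-norm. We have $(z^0,1)\in\mathcal N$, and (5) gives

$$\Phi(z,\theta)\le(\gamma_3-\delta)\rho_0\theta\quad\text{for }(z,\theta)\in\mathcal N. \tag{6}$$

**Algorithm** ([8]) Let $\theta^0=1$. For $k=0,1,\dots$, carry out the following steps with $(x,y,s,\theta)=(x^k,y^k,s^k,\theta^k)$.

**Step 1:** Let $\theta'$ be the least $t\in[\gamma_4\theta,\theta]$ with $\Phi(z,t)\le\gamma_3\rho_0t$.

**Step 2:** Choose any direction $(\Delta x,\Delta y,\Delta s)$ for which $\Delta z=(\Delta x,\Delta s)$ satisfies

$$\|G(z+\Delta z,\theta')\|_A\le\gamma_3\rho_0\theta',\qquad S\Delta x+X\Delta s=\theta'\mu^0e-Xs. \tag{7}$$

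**Step 3:** Let $\alpha^k$ be the largest number in $[0,1]$ such that $(z,\theta)+\alpha(\Delta z,\theta'-\theta)\in\mathcal N$ for all $\alpha\in[0,\alpha^k]$. The next iterate is $(x,y,s,\theta)+\alpha^k(\Delta x,\Delta y,\Delta s,\theta'-\theta)$.

All three steps are well defined. In Step 1, $t=\theta$ is admissible by (6). For Step 2, apply Assumption 1 with

$$p=b+\theta'\bar b-Ax,\qquad q=c+\theta'\bar c-A^Ty-s,\qquad r=\theta'\mu^0e-Xs.$$

Its inequality then reads $\|G(z+\Delta z,\theta')\|_A\le\Phi(z,\theta')$, so (7) holds. In Step 3, the part of $\mathcal N$ with last coordinate at least $\theta'$ is closed, because the products $x_is_i$ stay away from zero there. Clearly $0<\theta^{k+1}\le\theta^k\le1$.

Nothing so far constrains $\Delta y$. In [8, Section 4] it is recovered from $\Delta s$ by the least-squares formula

$$\Delta y=(AA^T)^{-1}A(q-\Delta s). \tag{8}$$

We allow other choices as well. Write $y(s)=(AA^T)^{-1}A(c-s)$.

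**Theorem 1** *Consider any run of the algorithm.*

*(a) The sequence $\{(x^k,s^k)\}$ is bounded if and only if (1) is feasible. In that case there is $\tau<1$ with $\theta^{k+1}\le\tau\theta^k$ for all $k$, and $(x,y(s),s)$ solves (1) for every accumulation point $(x,s)$.*

*(b) Suppose that $\Delta y$ is given by (8), or merely that $\theta^k\to0$ implies $y^k-y(s^k)\to0$. Then $\{(x^k,y^k,s^k,\theta^k)\}$ is bounded if and only if (1) is feasible, and in that case every accumulation point of $\{(x^k,y^k,s^k)\}$ solves (1).*

## 4 Discussion of the Proof

Two points deserve comment before we begin.

**1. What is borrowed and what is removed.** Our Lemma 1 is the usual boundedness estimate for infeasible methods, as in [8, Lemmas 1 and 2] and [11, Lemma 6.3]. Our Lemma 3 follows [8, Lemmas 3–5], except that the convexity of $C$ replaces three separate verifications. Both are proved in full below.

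The main simplification is Lemma 2. It replaces the following parts of [8]:

- the QR factorization of $A^T$;
- the solution formula for (4) in terms of $D=X^{1/2}S^{-1/2}$ and the projection $DA^T(AD^2A^T)^{-1}AD$;
- the estimates of Lemmas 7 and 8 there, which rest on that formula;
- the second round of estimates in Section 6 there.

The idea of shifting a Newton direction into $L$ is not ours; see [11, Lemma 6.5] and, for inexact directions, [13]. The customary argument then scales by $D$, applies the theorem of Pythagoras, estimates $D$ and $D^{-1}$, bounds the two scaled directions separately, and multiplies the bounds. We use the same orthogonality, but apply it to the products themselves, so that these intermediate quantities never appear. Our shift also does not require a solution of (1) to exist. For this reason one estimate gives the implication from boundedness to feasibility, the linear rate, and the polynomial bound.

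**2. The multipliers.** The main theorem of [8] is worded for the whole sequence $\{(x^k,y^k,s^k,\theta^k)\}$, and it has to be read with some convention on $\Delta y$. Indeed, the step sizes are positive by Lemma 3. With $\Delta y$ unrestricted, $y^1,y^2,\dots$ could therefore be any sequence whatever, with no change in $z^k$ or $\theta^k$.

The convention in Theorem 1(b) is the weakest possible for a feasible problem. If $\{(x^k,y^k,s^k)\}$ is bounded and all its accumulation points solve (1), then they all satisfy $y=y(s)$, and so $y^k-y(s^k)\to0$.

## 5 Global Convergence

The proof has three steps:

(i) feasibility implies that $\{z^k\}$ is bounded;

(ii) $\|\Delta X\Delta s\|_1/\theta^k$ is bounded in terms of $\|z^k\|_1$;

(iii) each iteration reduces $\theta^k$ by at least a fraction determined by $\|z^k\|_1$.

Fix $\hat z=(\hat x,\hat s)$ with $A\hat x=b$ and $c-\hat s\in\mathrm{range}\,A^T$. Such a point exists because $A$ has rank $m$. If (1) is feasible, we take $\hat z$ from a solution of (1). By (2), $\|G(z,\theta)\|_A$ is the distance from $z-(1-\theta)\hat z-\theta z^0$ to $L$. Hence, for any $z\in R^{2n}$ and $\theta>0$,

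$$\|G(z,\theta)\|_A\le\gamma_3\rho_0\theta\iff z\in(1-\theta)\hat z+\theta B+L, \tag{9}$$

where $B$ is the closed Euclidean ball with center $z^0$ and radius $\gamma_3\rho_0$. Put $\omega=\|z^0\|_\infty+\|\hat z\|_\infty+\rho_0$. Every $\tilde z\in B$ satisfies

$$\min_j\tilde z_j\ge(1-\gamma_3)\rho_0,\qquad \|\tilde z\|_\infty+\|\hat z\|_\infty\le \omega. \tag{10}$$

In the three lemmas we consider iteration $k$ and write $(z,\theta)=(z^k,\theta^k)$. The first lemma is step (i).

**Lemma 1** *If (1) is feasible, then*

$$\|z\|_1\le\frac{n(\gamma_1\mu^0+\omega^2)}{(1-\gamma_3)\rho_0}.$$

**Proof:** By (9), $z-(u,v)\in L$ for some $(u,v)=(1-\theta)\hat z+\theta\tilde z$ with $\tilde z\in B$. By (10) and $\hat z\ge0$, all entries of $(u,v)$ lie between $(1-\gamma_3)\rho_0\theta$ and $\omega$. Also $\min\{u_i,v_i\}\le\theta\omega$, because $\hat x_i\hat s_i=0$. Since $(x-u)^T(s-v)=0$ by (3),

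$$(1-\gamma_3)\rho_0\theta\|z\|_1\le v^Tx+u^Ts=x^Ts+u^Tv\le n\theta(\gamma_1\mu^0+\omega^2).$$

Q.E.D.

The next two lemmas do not assume feasibility. Step (ii) rests on the following inequality for real numbers:

$$|(\xi+\varphi)(\eta+\psi)|\le\xi^2+\eta^2+\varphi^2+\psi^2=(\xi+\eta)^2+\varphi^2+\psi^2-2\xi\eta. \tag{11}$$

To check it, expand the left side and bound each of the four products by half the sum of the squares of its factors.

**Lemma 2** *Let $M_k=\gamma_1n\mu^0+2\omega\|z^k\|_1$. Then*

$$\|\Delta X\Delta s\|_1\le\frac{2M_k^2}{\gamma_0\mu^0}\,\theta.$$

**Proof:** By (7), we may apply (9) to $(z+\Delta z,\theta')$ as well as to $(z,\theta)$. Subtracting gives $\Delta z-(u,v)\in L$, where

$$(u,v)=\theta'(\tilde z'-\hat z)-\theta(\tilde z-\hat z)\quad\text{for some }\tilde z,\tilde z'\in B.$$

By (10), $\|(u,v)\|_\infty\le2\omega\theta$. For an index $i$, put $h_i=\gamma_1\mu^0+2\omega(x_i+s_i)$ and

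$$\xi=s_i(\Delta x_i-u_i),\qquad \eta=x_i(\Delta s_i-v_i),\qquad \varphi=s_iu_i,\qquad \psi=x_iv_i.$$

By (7), these four numbers add up to $\theta'\mu^0-x_is_i$, which is a difference of two numbers in $[0,\gamma_1\mu^0\theta]$. Thus both $|\varphi|+|\psi|$ and $|\xi+\eta|$ are at most $\theta h_i$. Dividing (11) by $x_is_i\ge\gamma_0\mu^0\theta$ gives

$$|\Delta x_i\Delta s_i|\le\frac{2h_i^2}{\gamma_0\mu^0}\,\theta-2(\Delta x_i-u_i)(\Delta s_i-v_i).$$

Now sum over $i$. The last terms add up to zero by (3), and $\sum h_i^2\le(\sum h_i)^2=M_k^2$. Q.E.D.

For step (iii), put $\lambda=\sigma_1\|(\bar b,\bar c)\|_A+\sigma_2\sqrt n\,\mu^0$ and define the positive constants

$$\kappa=\min\Big\{1-\gamma_4,\ \frac{\delta\rho_0}{\gamma_3\rho_0+\lambda}\Big\},\qquad \beta=\min\{\gamma_2\rho_0,\ (1-\gamma_0)\mu^0,\ (\gamma_1-1)\mu^0\}.$$

The set $C$ contains the closed ball with center $\mu^0e$ and radius $\beta$.

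**Lemma 3** *At every iteration,*

$$\theta^{k+1}\le\Big(1-\frac{\kappa\beta\gamma_0\gamma_4\mu^0}{2M_k^2}\Big)\theta^k.$$

**Proof:** Let $\hat\alpha=\beta\gamma_0\gamma_4\mu^0/(2M_k^2)$, which is less than $1$ because $\beta<\mu^0<M_k$. Since $\theta^{k+1}=\theta-\alpha^k(\theta-\theta')$, it suffices to show that $\theta'\le(1-\kappa)\theta$ and $\alpha^k\ge\hat\alpha$.

The triangle inequality, (6), and the choice of $\kappa$ give

$$\Phi(z,(1-\kappa)\theta)\le(\gamma_3-\delta)\rho_0\theta+\lambda\kappa\theta\le\gamma_3\rho_0(1-\kappa)\theta.$$

As $1-\kappa\ge\gamma_4$, the value $t=(1-\kappa)\theta$ is admissible in Step 1. So $\theta'\le(1-\kappa)\theta$.

Next let $0\le\alpha\le\hat\alpha$ and $\theta_\alpha=(1-\alpha)\theta+\alpha\theta'$. The first condition in (9) is convex in $(z,\theta)$ and holds at both ends of the full step, so it holds at $(z+\alpha\Delta z,\theta_\alpha)$. By Lemma 2, $\alpha\|\Delta X\Delta s\|\le\beta\gamma_4\theta\le\beta\theta'$. Hence (7) and the convexity of $C$ give

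$$(X+\alpha\Delta X)(s+\alpha\Delta s)=(1-\alpha)Xs+\alpha(\theta'\mu^0e+\alpha\Delta X\Delta s)\in(1-\alpha)\theta C+\alpha\theta'C=\theta_\alpha C.$$

In particular, no entry of $z+\alpha\Delta z$ vanishes for $\alpha\in[0,\hat\alpha]$, so all entries stay positive. Thus $(z+\alpha\Delta z,\theta_\alpha)\in\mathcal N$ on this interval, and $\alpha^k\ge\hat\alpha$. Q.E.D.

**Proof of Theorem 1:** (a) If (1) is feasible, then $\{z^k\}$ is bounded by Lemma 1. Conversely, let $\{z^k\}$ be bounded. Then $\{M_k\}$ is bounded, and Lemma 3 provides $\tau<1$ with $\theta^{k+1}\le\tau\theta^k$. Let $z$ be an accumulation point; at least one exists. Passing to the limit in the definition of $\mathcal N$ gives $z\ge0$, $Xs=0$ and $\|G(z,0)\|_A=0$. The last equation says that $Ax=b$ and $c-s\in\mathrm{range}\,A^T$. So $(x,y(s),s)$ solves (1), and in particular (1) is feasible.

(b) The affine relation $y=y(s)+\theta(AA^T)^{-1}A\bar c$ holds at the starting point. Under (8) it also holds at every point $(y+\Delta y,s+\Delta s,\theta')$, and hence at every iterate. Thus under either hypothesis $\theta^k\to0$ implies $y^k-y(s^k)\to0$, and (b) follows from (a). Q.E.D.

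## 6 Polynomial-Time Convergence

The polynomial bound of [8, Theorem 2] follows by inserting orders of magnitude into Lemmas 1 and 3. The constants implied by $O$, $\Omega$ and $\Theta$ below do not depend on $n$ or on the data.

**Theorem 2** *Let $\gamma_0,\gamma_1,\gamma_3,\gamma_4$ and the number $\delta$ in (5) be independent of the data. Assume that (1) has a solution $(x^*,y^*,s^*)$ and that*

$$\|(x^*,s^*)\|_\infty=O(\rho_0),\qquad \|(x^0,s^0)\|_\infty=O(\rho_0),\qquad \gamma_2=\Omega(\rho_0),\qquad \lambda\le f(n)\rho_0$$

*for some function $f$. Then, for $0<\epsilon\le1/2$, the algorithm reaches $\theta^k\le\epsilon$ within $O(n^2(1+f(n))\ln(1/\epsilon))$ iterations.*

**Proof:** Take $\hat z=(x^*,s^*)$. The hypotheses give

$$\omega=O(\rho_0),\qquad \mu^0=\Theta(\rho_0^2),\qquad \beta=\Omega(\rho_0^2),\qquad 1/\kappa=O(1+f(n)).$$

By Lemma 1, $\|z^k\|_1=O(n\rho_0)$, and so $M_k=O(n\rho_0^2)$. Lemma 3 now shows that

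$$1-\frac{\theta^{k+1}}{\theta^k}=\Omega\Big(\frac1{n^2(1+f(n))}\Big)$$

uniformly in $k$. Since $\theta^0=1$, the bound follows. Q.E.D.
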